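\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\setlist[enumerate]{label=\textup{(\alph*)},topsep=2pt,itemsep=1pt}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\crit}{\overline{\mathbb{X}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nearly Tight Oracle Lower Bounds for Coordinate Subgradient Methods\\ in Weakly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
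The randomized coordinate subgradient method (RCS) of Zhao, Chen, Zhu, and Li finds an $\eps$-stationary point of a weakly convex function with $\calO(N\eps^{-4})$ block subgradients, where $N$ is the number of blocks. Recent lower bounds for exact oracles explain the factor $\eps^{-4}$ but not the factor $N$. We study all randomized methods whose queries return the exact function value and $b$ freely chosen linear measurements of a subgradient. For $\rho$-weakly convex, $L$-Lipschitz functions on $\R^d$ with initial gap $\Delta$, we prove that
\[
\Omega\left(\frac{d}{b+\log(L/\eps)}\cdot\frac{\rho\Delta L^2}{\eps^4}\right)
\]
queries are necessary, provided that $\eps^2\ll\rho\Delta\le L^2$ and $d/\log d\gg L^2/\eps^2$. In this range, RCS with equal blocks is optimal up to a constant when each block has at least $\log(L/\eps)$ coordinates, and up to one logarithm when the blocks are single coordinates. The case $b=0$ gives a lower bound for derivative-free methods with exact values. Under explicit conditions on the parameters, we prove the same bound for functions with linearly bounded subgradients, a globally metrically subregular subdifferential, and a bounded critical set. The proof chains many convex problems that reuse one group of variables, so that each of them must be solved in nearly the full dimension.
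\end{abstract}

\section{Introduction}

A coordinate method saves work per iteration by reading only a small part of a subgradient. Whether it saves work overall depends on how many more iterations it needs. Zhao, Chen, Zhu, and Li \cite{ZCZL} introduced the randomized coordinate subgradient method (RCS) for weakly convex composite problems. Their iteration bound for $N$ blocks is $N$ times that of the full subgradient method. We ask whether a better choice of coordinates, a better update, or the use of function values can reduce this factor.

\subsection{Motivations, problem setup, and examples}\label{sec:setup}

We consider
\[
\min_{x\in\R^d}\ f(x),
\]
where $f$ is $\rho$-weakly convex, attains its minimum $f^*$, and satisfies $f(0)-f^*\le\Delta$. Let $\crit$ be its set of critical points and $f_\lambda$ its Moreau envelope with $\lambda=1/(2\rho)$. The task is to output a point $x$ with $\E\|\nabla f_\lambda(x)\|\le\eps$. The two parts of \cite[Theorem 6.1]{ZCZL} treat the following two classes.
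\begin{enumerate}[label=\textup{(F.\arabic*)},leftmargin=1.3cm]
\item\label{F1} The function $f$ is $L_2$-Lipschitz. For this class we put $L=L_2$.
\item\label{F2} For all $x\in\R^d$, $g\in\partial f(x)$, and $\bar x\in\crit$,
\[
\|g\|\le L_1\|x\|+L_2,\qquad \dist(x,\crit)\le\kappa\|g\|,\qquad \|\bar x\|\le B.
\]
That is, the subgradients are linearly bounded, $\partial f$ is globally metrically subregular, and $\crit$ is bounded. For this class we put $L=L_2+\min\{L_1,\rho\}B$.
\end{enumerate}

An oracle for $f$ is given by a fixed selection $g(x)\in\partial f(x)$. A \emph{query of width $b$}, where $0\le b\le d$, is a pair $(x,U)\in\R^d\times\R^{d\times b}$. Its reply is
\begin{equation}\label{eq:oracle}
\big(f(x),\ U^\top g(x)\big).
\end{equation}
A \emph{method} chooses its queries and its output as measurable functions of a random seed and the earlier replies. Its memory, its arithmetic, and the norms of its queries are unrestricted. Three families of methods fit this model.

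\smallskip
{\sf Example 1: Block coordinate methods.} Here $U$ selects one of $N$ blocks of coordinates. RCS draws the block uniformly and takes a subgradient step in it. Cyclic orders, adaptive importance sampling, momentum, and bundle-type updates are also covered. Most experiments in \cite{ZCZL} use $N=d$, that is, $b=1$.

{\sf Example 2: Subspace methods.} Here $U$ is a random or adaptively chosen sketch.

{\sf Example 3: Derivative-free methods.} Here $b=0$, and only exact values are observed.

\smallskip
RCS uses a representation $f=h\circ\Phi$ only to compute block subgradients. Methods that work with $h$ and $\Phi$ separately, such as the prox-linear method, lie outside the model.

\subsection{Main contributions}

The results below assume that $\rho\Delta/\eps^2$ exceeds a universal constant, that $\rho\Delta\le L_2^2$, and that $d/\log d$ exceeds a universal multiple of $\rho\Delta/\eps^2$.

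\begin{enumerate}
\item On the class \ref{F1}, every method needs
\[
\Omega\left(\frac{d}{b+\log(L/\eps)}\cdot\frac{\rho\Delta}{\eps^2}\cdot\min\Big\{\frac{L^2}{\eps^2},\frac{d}{\log d}\Big\}\right)
\]
queries of width $b$ (see Theorem~\ref{thm:main}). Hence, when $d/\log d\ge L^2/\eps^2$, RCS with equal blocks is optimal up to a constant for all $N\le d/\log(L/\eps)$, and up to one logarithm for all $N\le d$. In smaller dimensions the bound is still tight up to logarithms (see Corollary~\ref{cor:opt}).

\item The same bound holds on the class \ref{F2} if $\sqrt{\Delta/\rho}\le B\le\Delta/\eps$ and $\kappa\min\{L_1,\rho\}$ exceeds a universal constant. In this range the global error bound improves neither the exponent of $\eps$ nor the factor $N$. If also $L_1\le\rho$, $\kappa\eps\le B$, and $d/\log d\ge L^2/\eps^2$, then the bound matches \cite[Theorem 6.1(b)]{ZCZL} in every parameter, up to the same logarithm.

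\item The proof has three parts that may be useful elsewhere. The first joins many convex problems in the same variables into one weakly convex function with a single critical point (see Proposition~\ref{prop:slope}). The second bounds what exact replies reveal about all these problems together (see Lemma~\ref{lem:info}). The third enforces global metric subregularity by adding hidden critical points (see Lemma~\ref{lem:plant}).
\end{enumerate}

\subsection{Related works}

\emph{Lower bounds for weakly convex optimization.} The subgradient method needs $\calO(\rho\Delta L^2\eps^{-4})$ full subgradients \cite{DD}. The closest work to ours is that of Li and Pan \cite{LP}, who proved a matching lower bound for deterministic and randomized methods. Liu \cite{Liu} and Liu and Wu \cite{LW} treated parallel queries. These results allow larger gaps than ours, and an oracle that returns the whole subdifferential. They contain no factor $d/b$ and impose no global error bound. We share with \cite{LP} the plan of coupling about $\rho\Delta/\eps^2$ max-affine functions of the type in \cite{NY}, each with about $L^2/\eps^2$ pieces. There each piece has its own coordinate, so the dimension is at least of order $\eps^{-4}$. Our coupling is different, and dimension $\calO(\eps^{-2}\log(1/\eps))$ suffices. Hiding a chain in random directions and comparing with an auxiliary run are standard devices \cite{WS,CDHS}.

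\emph{Lower bounds with partial first-order information.} For stochastic convex problems, a dimension factor is known to be necessary with two function values \cite{DJWW} or one gradient coordinate \cite{ACMT} per sample. These arguments rely on noise. For exact oracles and convex functions, we recall the nearly quadratic bounds of Basu, Kerger, and Molinaro \cite{BKM} for binary queries and of Kerger \cite{Ker} for function values. These two works are cited from memory, and no result of theirs is used. We claim no novelty for the hardness of a single convex problem, or for the idea that exact queries to a maximum constrain its pieces separately. To our knowledge, the product of the factors $d/b$, $\rho\Delta/\eps^2$, and $L^2/\eps^2$ is new for exact oracles.

\emph{Linearly bounded subgradients and error bounds.} Upper bounds under such assumptions appear in \cite{ZCZL,ZZZ}. To obtain the term $L_1B$, we move the hard part of the function away from the origin. This follows the lower bounds for noise that grows with distance \cite{FKUH}, although our oracle has no noise.

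\subsection{Notation}

Norms are Euclidean, logarithms are natural, and $r_+=\max\{r,0\}$. The letters $c$ and $C$ denote positive universal constants whose values may change. Constants with subscripts are universal and fixed. We have not tried to optimize any of them.

\section{Preliminaries}

\subsection{Weak convexity and the Moreau envelope}

A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. Adding a quadratic shows that the convex subdifferential rules for sums and finite maxima remain valid for such functions. The envelope
\[
f_\lambda(x)=\min_{x'}\big\{f(x')+\rho\|x'-x\|^2\big\}
\]
has a unique minimizer $\hat x$, and (see, e.g., \cite{DD})
\begin{equation}\label{eq:prox}
\nabla f_\lambda(x)=2\rho(x-\hat x)\in\partial f(\hat x).
\end{equation}

\subsection{Gaussian measures and concentration}

For an affine subspace $A\subseteq\R^n$, let $\gamma_A$ be the probability measure on $A$ with density proportional to $\exp(-n\|a\|^2/2)$. Conditioning $\gamma_A$ on the value of a linear map gives $\gamma_{A'}$, where $A'$ is the corresponding slice of $A$.

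\begin{fact}\label{fact:prob}
The following statements hold.
\begin{enumerate}
\item Let $X$ be a Gaussian vector with covariance $I/n$, conditioned on a convex set of positive probability. If $\psi$ is $1$-Lipschitz, then $\operatorname{Var}\psi(X)\le1/n$ and $\Prob(\psi(X)\le\E\psi(X)-r)\le e^{-nr^2/2}$ for all $r\ge0$.
\item A random vector in dimension $p$ with $\E\|X-\E X\|^2=V$ has differential entropy at most $\frac p2\log(2\pi eV/p)$.
\item If $u$ is uniform on the unit sphere of $\R^D$ and $\xi$ is fixed, then $\Prob(\ip u\xi>\|\xi\|/\sqrt2)\le e^{-D/4}$.
\item If $a\sim\gamma_{\R^n}$ and $0<r<1$, then $\Prob(|\|a\|^2-1|>r)\le2e^{-nr^2/8}$.
\end{enumerate}
\end{fact}

Part (a) follows from the Gaussian Poincar\'e and concentration inequalities, since $X$ is a $1$-Lipschitz image of the unconditioned Gaussian by Caffarelli's contraction theorem \cite{Caf}. The other parts are the usual maximum-entropy, spherical-cap, and chi-square bounds.

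\section{A Chain of Convex Problems in Shared Variables}\label{sec:hard}

We construct $K$ stages, each containing a convex problem with $M$ unknown vectors. If the stages occupied known orthogonal subspaces, there would be only about $dM$ unknown numbers in total. We need about $dKM$. Therefore all the convex problems use the same variable $y$, which will occupy half of the coordinates. Progress is recorded in small separate variables $\xi_k$. Solving problem $k$ reveals a hidden \emph{key} $u_k$, and moving $\xi_k$ to $u_k$ replaces problem $k$ by problem $k+1$.

Fix positive integers $K,M,n,D$ and numbers $R\ge0$ and $\nu\in[0,1]$. The parameters $R$ and $\nu$ are needed only for \ref{F2} and may be taken as zero on a first reading. The variable is
\[
q=(t,y,\xi)\in\R\times\R^n\times(\R^D)^K,\qquad \xi=(\xi_1,\dots,\xi_K).
\]
The data are vectors $a_{kj}\in\R^n$ and unit vectors $u_k\in\R^D$, for $k\le K$ and $j\le M$. Put $w_k=M^{-1/2}\sum_ja_{kj}$ and $\tau=10^{-5}$. We call the data \emph{regular} if
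\begin{equation}\label{eq:regular}
\|a_{lj}\|\le2\quad\text{and}\quad\big|\sqrt M\ip{a_{lj}}{w_k}-\mathbf 1_{\{k=l\}}\big|\le\tau\qquad\text{for all }k,l,j.
\end{equation}
The data are regular throughout this section. Averaging over $j$ gives $\|w_k\|^2\le1+\tau$.

Let $\chi(r)=1-(1-r)_+^2$ for $r\ge0$. For $k\le K$, define the convex problem $s_k$, the \emph{lock} $\ell_k$, and the \emph{guide} $\omega_k$ by
\begin{align*}
s_k&=\max\Big\{0,\ \|y\|-1,\ \max_{j\le M}\big(1-\sqrt M\ip{a_{kj}}y\big)\Big\},\\
\ell_k&=\chi(2\delta_k),\qquad\ \delta_k=\|\xi_k-u_k\|,\\
\omega_k&=\chi(\varrho_k),\qquad\ \ \varrho_k=\big(64\|y-w_k\|^2+\delta_k^2/64\big)^{1/2}.
\end{align*}
The lock is locally constant unless $\xi_k$ is near $u_k$. The guide is locally constant unless $y$ is near $w_k$, where it pulls $\xi_k$ toward $u_k$. For a terminal index we set $s_{K+1}=\|y\|$, $w_{K+1}=0$, $\ell_{K+1}=1$, and $\omega_{K+1}=0$. Let
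\[
\pi_k=1-\ell_k+\sum_{l<k}\ell_l\ \ge0,\qquad m=\max_{k\le K+1}\{s_k+\omega_k-200\pi_k\}.
\]
The penalty $\pi_k$ vanishes when $k$ is the first stage whose lock is untouched and all earlier keys are in place.

Finally, put $\Xi=\{\xi:\|\xi_k\|\le2\text{ for all }k\}$ and $\mathcal Q=[0,R]\times\{\|y\|\le2\}\times\Xi$, and define
\begin{align*}
H(r)&=\int_0^r\min\{v_+/2000,\ 16\sqrt M\}\,dv,\\
\Pi(q)&=|t-R|+(\|y\|-2)_++\dist(\xi,\Xi)+4\nu\dist^2(q,\mathcal Q).
\end{align*}
Direct integration gives, for all $r\in\R$,
\begin{equation}\label{eq:H}
H(r)\ge1000H'(r)^2,\qquad rH'(r)\le2H(r),\qquad H(r)\ge16\sqrt M\,r-256000M.
\end{equation}
The hard function is
\begin{equation}\label{eq:F}
\boxed{\quad F(q)=\big(m+51-H(R-t)\big)_++201\sum_{k=1}^K\ell_k+\Pi(q).\quad}
\end{equation}
We write $q^*=(R,0,u_1,\dots,u_K)$.

\subsection{Preliminary properties}

Expanding the positive part in \eqref{eq:F} and the maxima in $m$ and $s_k$ writes $F$ as a maximum of finitely many \emph{branches}. A branch contains at most one guide and at most one affine term $1-\sqrt M\ip{a_{kj}}y$. It contains each lock with coefficient $1$, $201$, or $401$.

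\begin{lemma}[curvature, gap, and growth]\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item $F$ is the sum of a Lipschitz convex function and a function with $C$-Lipschitz gradient.
\item $F$ is nonnegative and coercive, and $F(0)\le254K+R$.
\item Every $g\in\partial F(q)$ satisfies $\|g\|\le C\sqrt K+C\sqrt M+8\nu\|q\|$. If $R\ge40000\sqrt M$, the middle term may be replaced by $C\sqrt M\|q\|/R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\chi(r)+r^2$ is convex and nondecreasing. Hence $\ell_k$ is $8$-weakly convex in $\xi_k$, and $\omega_k$ is $128$-weakly convex in $(y,\xi_k)$. Each is locally constant as soon as one of its arguments has norm greater than $9$. Let $G(v)$ equal $\|v\|^2/2$ for $\|v\|\le10$ and $10\|v\|-50$ otherwise. Then $\ell_k+8G(\xi_k)$ and $\omega_k+128G(y)+128G(\xi_k)$ are locally convex everywhere, and therefore convex. Consequently, adding
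\[
H(R-t)+CG(y)+C\sum_kG(\xi_k)-4\nu\dist^2(q,\mathcal Q)
\]
makes every branch convex and Lipschitz. This function has $C$-Lipschitz gradient, because the terms $G(\xi_k)$ involve separate variables. This proves (a). Part (b) follows from $F\ge\Pi$ and $m(0)\le2$.

For (c), we apply the maximum rule. Each $g\in\partial F(q)$ comes with weights $\mu_1,\dots,\mu_{K+1}\ge0$ of sum $\theta\le1$, the remaining weight being on the zero of the positive part. They satisfy
\begin{equation}\label{eq:weights}
\begin{aligned}
&\mu_l>0\ \Longrightarrow\ l\text{ attains the maximum in }m,\text{ and }m+51\ge H(R-t);\\
&m+51>H(R-t)\ \Longrightarrow\ \theta=1.
\end{aligned}
\end{equation}
The locks involve separate variables, so they contribute at most $C\sqrt K$ to $\|g\|$. The functions $s_l$, $\omega_l$, and $H$ contribute at most $C\theta\sqrt M$. Since $0\in\mathcal Q$, the function $\Pi$ contributes at most $2+8\nu\|q\|$. If $R\ge40000\sqrt M$ and $\|q\|\le R/2$, then \eqref{eq:H} gives
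\[
m+51\le53+\sqrt MR<8\sqrt MR-256000M\le H(R-t),
\]
so $\theta=0$. For such $R$ we thus have $\theta\le2\|q\|/R$ everywhere.
\end{proof}

\subsection{A uniform lower bound on the subgradients}

The next proposition shows that a small subgradient occurs only when every key is in place. The main point is that the subgradients of different active stages cannot cancel. All of them, up to an error $\tau$, have nonnegative inner product with $y-w_k$, where $k$ is the current stage.

\begin{proposition}[no spurious stationarity]\label{prop:slope}
Let $g\in\partial F(q)$ and $S=2R+500\sqrt K$.
\begin{enumerate}
\item If $q\ne q^*$, then $\|g\|\ge\tau$. In particular, $q^*$ is the unique minimizer of $F$.
\item If $\|q-q^*\|\ge S$, then $\|g\|\ge\nu\|q-q^*\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $g=(g_t,g_y,g_1,\dots,g_K)$ and take weights as in \eqref{eq:weights}. Let $v=(v_t,v_y,v_1,\dots,v_K)\in\partial\Pi(q)$ be the contribution of $\Pi$. Then
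\[
g_t=\theta H'(R-t)+v_t,\qquad g_y=\sum_{l\le K+1}\mu_l\sigma_l+v_y,
\]
where $\sigma_l$ is the $y$-component of a subgradient of $s_l+\omega_l$. The vector $v_y$ is a nonnegative multiple of $y$. It vanishes if $\|y\|<2$ and has norm at least $1$ if $\|y\|>2$. Likewise, $v_l$ is a nonnegative multiple of $\xi_l$ that vanishes if $\|\xi_l\|<2$, and $\sum_l\|v_l\|^2\ge1$ if $\xi\notin\Xi$.

We record two estimates. First, $\ip{v_l}{\xi_l-u_l}\ge\|v_l\|(\|\xi_l\|-1)\ge\|v_l\|\delta_l/3$. Every lock has coefficient at least $1$, so pairing $g_l$ with $(\xi_l-u_l)/\delta_l$ yields
\begin{equation}\label{eq:key}
\|g_l\|\ge2\chi'(2\delta_l)+\mu_l\frac{\chi'(\varrho_l)}{64\varrho_l}\delta_l+\frac{\|v_l\|}3\qquad\text{whenever }\delta_l>0.
\end{equation}
Second, for all $k,l\le K+1$,
\begin{equation}\label{eq:sigma}
\ip{\sigma_l}{y-w_k}\ge s_l-50,\qquad\ip{\sigma_k}{y-w_k}\ge s_k-\tau.
\end{equation}
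Indeed, $s_l$ is convex, and \eqref{eq:regular} gives $s_l(w_k)\le2$ and $s_k(w_k)\le\tau$. The $y$-component of a subgradient of $\omega_l$ has norm at most $16$ and has nonnegative inner product with $y-w_l$. It vanishes unless $\|y-w_l\|\le1/8$, in which case $\|y-w_k\|\le3$.

To prove (a), suppose that $\|g\|<\tau$. We show that $q=q^*$.

\emph{Step 1: the locks select one stage.} By \eqref{eq:key}, we have $\xi\in\Xi$, and no $\delta_l$ lies in $(0,1/4]$. Thus each $\ell_l$ is either $0$ or at least $3/4$. Let $k\le K+1$ be the first index with $\ell_k\ne0$. Then $\pi_k\le1/4$, while $\pi_l\ge3/4$ for $l\ne k$. Hence $m\ge-50$, and every maximizing index $l\ne k$ has $s_l\ge m+149$.

\emph{Step 2: the shared variable is bounded.} Step 1 and \eqref{eq:sigma} give
\[
\ip{g_y}{y-w_k}\ge(\theta-\mu_k)(m+99)+\mu_k(s_k-\tau)+\|v_y\|(\|y\|-1-\tau).
\]
If $\|y\|>2$, this implies $\|g_y\|\ge(\|y\|-1-2\tau)/(\|y\|+1+\tau)>1/4$. Therefore $\|y\|\le2$ and $\|y-w_k\|\le4$. The last term above is nonnegative, so
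\begin{equation}\label{eq:budget}
(\theta-\mu_k)(m+99)+\mu_k(s_k-\tau)\le4\tau.
\end{equation}

\emph{Step 3: we have $t=R$.} If $t>R$, then $g_t=v_t\ge1$. If $t<R$, then $v_t\le-1$, which forces $\theta H'(R-t)\ge1/2$. By \eqref{eq:weights} and \eqref{eq:H},
\[
\theta(m+51)\ge\theta H(R-t)\ge1000\big(\theta H'(R-t)\big)^2\ge250.
\]
Since $s_k\ge m-1$ when $\mu_k>0$, the left side of \eqref{eq:budget} is then at least $\theta(m-2)\ge197$. This is impossible. Hence $t=R$, and $\theta=1$ because $m+51\ge1>H(0)$.

\emph{Step 4: the selected stage is terminal.} Now \eqref{eq:budget} gives $49(1-\mu_k)+\mu_ks_k\le5\tau$. Thus $\mu_k\ge1/2$ and $s_k\le10\tau$. Suppose that $k\le K$. The definition of $s_k$ gives $\|y\|\le1+s_k$, and averaging its affine pieces gives $\ip{w_k}y\ge1-s_k$. Therefore
\[
\|y-w_k\|^2\le4s_k+s_k^2+\tau<1/256.
\]
Since $1/4<\delta_k\le3$, we get $\varrho_k\le5/8$ and $\chi'(\varrho_k)/\varrho_k\ge1$. Then \eqref{eq:key} gives $\|g_k\|\ge1/512$, a contradiction. So $k=K+1$, which means that $\xi_l=u_l$ for all $l$. Finally, $\ip{\sigma_{K+1}}y=\|y\|$, and the other terms of Step 2 are nonnegative. Hence $\ip{g_y}y\ge\|y\|/2$, which forces $y=0$. This proves the first claim of (a). The second follows from coercivity.

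To prove (b), we pair $g$ with $p=((t-R)/2,\,y,\,\xi_1-u_1,\dots,\xi_K-u_K)$. The locks and the $\xi$-components of the guides contribute nonnegative amounts. By \eqref{eq:H}, the term $\theta H'(R-t)$ contributes at least $-\theta H(R-t)$. By \eqref{eq:sigma} with $k=K+1$ and by \eqref{eq:weights},
\[
\sum_l\mu_l\ip{\sigma_l}y\ge\theta(m-51)\ge\theta H(R-t)-102.
\]
Let $r=\dist(q,\mathcal Q)$. The function $\Pi$ separates in $t$, $y$, and $\xi$, and $q^*\in\mathcal Q$. Convexity and the projection inequality therefore give $\ip vp\ge r/2+4\nu r^2$. The set $\mathcal Q$ lies within distance $R+2+3\sqrt K\le S/2$ of $q^*$, so $r\ge\|q-q^*\|/2\ge250$. Altogether,
\[
\|g\|\,\|q-q^*\|\ge\ip gp\ge4\nu r^2\ge\nu\|q-q^*\|^2.\qedhere
\]
\end{proof}

\section{Analytical Results}

This section contains two lemmas that do not depend on the form of $F$. The first limits what a method can learn. The second supplies the error bound required in \ref{F2}.

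\subsection{An information lemma}

A method may make far more than $d$ queries, so its queries can span the whole space. We therefore cannot argue that the unknown vectors stay orthogonal to them. Instead, we track the conditional law of these vectors exactly.

Consider the following game. The vectors $a_\iota$, for $\iota=(k,j)$, are independent with law $\gamma_{\R^n}$. All $K$ stages are initially \emph{closed}. In each round, a player uses the history to choose a vector $y\in\R^n$, a linear map $V$ on $\R^n$ of rank at most $b$, numbers $\beta_0$ and $\beta_\iota$, and an order for breaking ties. The index $0$ has score $\beta_0$. Each index $\iota$ in a closed stage has score $\beta_\iota-\sqrt M\ip{a_\iota}y$. The player is told which index has the highest score. If it is $\iota\ne0$, the player is also told $\ip{a_\iota}y$ and $Va_\iota$. At the end of the round, a referee may \emph{open} some stages, which adds all their vectors to the history.

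\begin{lemma}[information lemma]\label{lem:info}
Let $n\ge240$. There is a rule for opening stages, depending only on the history, such that the following hold for every player.
\begin{enumerate}
\item After any number of rounds, for every closed stage $k$ and every $y$ determined by the history,
\[
\Prob\big(\|y-w_k\|\le1/8\ \big|\ \text{history}\big)\le e^{-n/128}.
\]
\item The probability that all stages are open after $T$ rounds is at most
\[
\frac{8T\big(b+1+\log(KM+1)\big)}{KMn}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We maintain affine subspaces $A_\iota$ and convex sets $P_\iota$, all initially $\R^n$, with the following property. Given the history, the vectors in the closed stages are independent, and $a_\iota$ has law $\gamma_{A_\iota}(\,\cdot\mid P_\iota)$.

Suppose that $\iota\ne0$ wins and the value $\zeta=(\ip{a_\iota}y,Va_\iota)$ is announced. The winning score is then known. The outcome says exactly that $a_\iota$ lies in the slice determined by $\zeta$, and that each other vector in a closed stage satisfies one known linear inequality, strict or not. We replace $A_\iota$ by its slice and add these inequalities to the other sets $P_{\iota'}$. If $0$ wins, only inequalities are added. In both cases the constraints concern the vectors separately, so the property is preserved. Opening stages on the basis of the history also preserves it, by independence. Once a stage is open, we stop updating its sets.

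Define
\[
Z=\prod_\iota\gamma_{A_\iota}(P_\iota),\qquad\Lambda_\iota=\operatorname{codim}A_\iota+\log\frac1{\gamma_{A_\iota}(P_\iota)}\ \ge0.
\]
The referee opens stage $k$ as soon as $\sum_j\Lambda_{kj}>Mn/8$.

We first prove (b). Fix the history before a round, and let $Z'$ be the value of $Z$ after it. Let $Q_\iota$ be the law of $(\ip ay,Va)$ when $a\sim\gamma_{A_\iota}$, and let $Q_0$ be a point mass. Disintegrating $\gamma_{A_\iota}$ along its slices shows that the law of the outcome $(\iota,\zeta)$ is $(Z'/Z)\,Q_\iota(d\zeta)$ on the set of possible outcomes. In particular, $Z'>0$ almost surely, and
\[
\E[Z/Z'\mid\text{history}]\le\sum_\iota\int Q_\iota(d\zeta)\le KM+1.
\]
By Jensen's inequality, $\log(1/Z)$ grows by at most $\log(KM+1)$ per round in expectation. The sum of the codimensions grows by at most $b+1$. After $T$ rounds we thus have
\[
\E\sum_\iota\Lambda_\iota\le T\big(b+1+\log(KM+1)\big).
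\]
If all stages are open, this sum exceeds $KMn/8$. Markov's inequality gives (b).

We now prove (a). In a closed stage $k$, at least $M/2$ indices $\iota$ have $\Lambda_\iota\le n/4$. For such an index, $p=\dim A_\iota\ge3n/4$, and the conditional density of $a_\iota$ on $A_\iota$ is at most $(n/2\pi)^{p/2}e^{n/4}$. Its entropy is therefore at least $\frac p2\log(2\pi/n)-n/4$. With all expectations conditional on the history, Fact~\ref{fact:prob}(b) yields
\[
\E\|a_\iota-\E a_\iota\|^2\ge\frac pn\,e^{-1-n/(2p)}\ge\frac34e^{-5/3}>\frac2{15}.
\]
Let $\psi=\|y-w_k\|$. Conditional independence gives
\[
\E\psi^2\ge\frac1M\sum_j\E\|a_{kj}-\E a_{kj}\|^2\ge\frac1{15}.
\]
The function $\psi$ is $1$-Lipschitz in $(a_{k1},\dots,a_{kM})$. The law of this tuple is a Gaussian on $\prod_jA_{kj}$ conditioned on a convex set. By Fact~\ref{fact:prob}(a), $(\E\psi)^2\ge1/15-1/n\ge1/16$, and hence $\Prob(\psi\le1/8)\le e^{-n/128}$.
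\end{proof}

\subsection{Error bounds}

The function $F$ may have subgradients of moderate size far from its only critical point, which makes its subregularity constant large. We repair this by placing a new critical point near each such location, displaced in a hidden direction of an extra variable $z$. Near a new critical point, the derivative in the hidden direction alone certifies the error bound.

\begin{lemma}[hidden critical points]\label{lem:plant}
Let $0<\nu\le1$, and let $F$ be any weakly convex function with a minimizer $q^*$ that satisfies both conclusions of Proposition~\ref{prop:slope}. Let $u_0$ be a unit vector in the space of $z$. There is a function $W(q,z)\ge0$ with $C\nu$-Lipschitz gradient such that $f(q,z)=F(q)+W(q,z)$ has the following properties.
\begin{enumerate}
\item If $\ip{u_0}z\le\|z\|/\sqrt2$, then $W(q',z')=\frac\nu2\|z'\|^2$ for all $(q',z')$ within distance $\tau/4$ of $(q,z)$.
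\item The critical set $\crit$ of $f$ lies within distance $3S$ of $(q^*,0)$, and
\[
\dist(x,\crit)\le\frac5\nu\dist(0,\partial f(x))\qquad\text{for all }x=(q,z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma(q)=\dist(0,\partial F(q))$ and $E=\{q:\sigma(q)<\nu\|q-q^*\|\}$. Every $q\in E$ satisfies $\|q-q^*\|<S$ and $\tau\le\sigma(q)<\nu S$. For each integer power $\eta$ of $2$, let
\[
E_\eta=\{q\in E:\ \eta/2<\sigma(q)/\nu\le\eta\}.
\]
This set is empty unless $\tau\le\eta<2S$. Choose a maximal subset of $E_\eta$ whose points are at least $\eta$ apart. It is finite. For each chosen point $p$, pick $v\in\partial F(p)$ with $\|v\|\le\nu\eta$, and set
\[
\bar x=(p,\eta u_0),\qquad\zeta=(v,\nu\eta u_0),\qquad W_{\bar x}(x)=-\Big(1-\frac{4\|x-\bar x\|}\eta\Big)_+^2\ip\zeta{x-\bar x}.
\]
Define $W=\frac\nu2\|z\|^2+\sum_{\bar x}W_{\bar x}$.

The function $W_{\bar x}$ is supported in the closed ball of radius $\eta/4$ about $\bar x$. These balls are disjoint. For equal $\eta$ this follows from the separation, and for different $\eta$ it follows because $\ip{u_0}z\in[3\eta/4,5\eta/4]$ on the ball. Inside a ball, write $\delta=x-\bar x$ and $s=\|\delta\|/\eta\le1/4$. Then
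\begin{equation}\label{eq:gradW}
\nabla W_{\bar x}(x)=-(1-4s)^2\zeta+\frac8\eta(1-4s)\frac{\ip\zeta\delta\,\delta}{\|\delta\|},
\end{equation}
where the last term is zero at $\delta=0$. The map $\delta\mapsto\ip\zeta\delta\delta/\|\delta\|$ is $3\|\zeta\|$-Lipschitz, and $\|\zeta\|\le\sqrt2\nu\eta$. So \eqref{eq:gradW} is $C\nu$-Lipschitz on the ball and vanishes on its boundary. By disjointness, $\nabla W$ is $C\nu$-Lipschitz. On the ball we also have $|W_{\bar x}|\le\sqrt2\nu\eta^2/16<\frac\nu2(3\eta/4)^2$, so $W\ge0$.

If $\ip{u_0}z\le\|z\|/\sqrt2$, then $\|z-\eta u_0\|\ge\eta/\sqrt2>\eta/4+\tau/4$ for every $\eta\ge\tau$. This proves (a). It also shows that $(q^*,0)$ minimizes $f$.

We turn to (b). By \eqref{eq:gradW}, each center $\bar x$ is critical. Let $x\ne\bar x$ lie in its ball, let $g\in\partial f(x)$, and put $\delta_0=\ip{(0,u_0)}\delta$. Since $\|v\|\le\nu\eta$,
\[
\delta_0\ip\zeta\delta\ge\nu\eta\big(\delta_0^2-|\delta_0|\,\|\delta\|\big)\ge-\nu\eta\|\delta\|^2/4.
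\]
As $F$ does not depend on $z$, \eqref{eq:gradW} gives
\[
\ip g{(0,u_0)}\ge\nu\eta\big[1-s-(1-4s)^2-2s(1-4s)\big]=\nu\eta s(5-8s)\ge3\nu\|x-\bar x\|.
\]
Thus the error bound holds in each ball, and the center is the only critical point there.

Outside the balls, $\partial f(q,z)=\partial F(q)\times\{\nu z\}$, so the only critical point is $(q^*,0)$. If $q\notin E$, the distance to this point is at most $\dist(0,\partial f(x))/\nu$. If $q\in E_\eta$, then by maximality some center lies within distance
\[
2\eta+\|z\|\le\frac{4\sigma(q)+\nu\|z\|}\nu\le\frac5\nu\dist(0,\partial f(x)).
\]
Finally, each center is within distance $S+\eta<3S$ of $(q^*,0)$.
\end{proof}

\section{Complexity Analysis for the Weakly Convex Case}

We can now state the lower bound. Recall that $L=L_2$ for \ref{F1} and $L=L_2+\min\{L_1,\rho\}B$ for \ref{F2}.

\begin{theorem}[oracle lower bound]\label{thm:main}
There are universal constants $c_0,C_0>0$ with the following property. Let $d\ge2$ and $0\le b\le d$, and suppose that
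\begin{equation}\label{eq:regime}
C_0\eps^2\le\rho\Delta\le L_2^2\qquad\text{and}\qquad\frac d{\log d}\ge C_0\frac{\rho\Delta}{\eps^2}.
\end{equation}
Consider either the class \ref{F1}, or the class \ref{F2} with
\begin{equation}\label{eq:regime2}
\sqrt{\Delta/\rho}\le B\le\Delta/\eps\qquad\text{and}\qquad\kappa\min\{L_1,\rho\}\ge C_0.
\end{equation}
For every method that makes at most
\begin{equation}\label{eq:T}
T\le c_0\,\frac d{b+\log(L/\eps)}\cdot\frac{\rho\Delta}{\eps^2}\cdot\min\Big\{\frac{L^2}{\eps^2},\frac d{\log d}\Big\}
\end{equation}
queries of width $b$, there are a function $f:\R^d\to\R$ in the class and an oracle for it such that the output $x^{\rm out}$ satisfies
\[
\Prob\big(\|\nabla f_\lambda(x^{\rm out})\|\ge4\eps\big)\ge\frac12.
\]
Moreover, $f=\psi+\varphi$, where $\psi$ is convex and Lipschitz and $\nabla\varphi$ is $\rho$-Lipschitz.
\end{theorem}

The last assertion places the hard function in the composite class (C.1) of \cite{ZCZL}, with $\Phi(x)=(x,\varphi(x))$ and $h(x,s)=\psi(x)+s$.

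The conditions in \eqref{eq:regime2} are mild. Every function in \ref{F2} has $f_\lambda(0)-f^*\le\rho B^2$, so a gap larger than $\rho B^2$ plays no role in the guarantee for RCS. The inequality $B\le\Delta/\eps$ holds for all small $\eps$. Letting $\|x\|\to\infty$ in the definition shows that \ref{F2} is empty unless $\kappa L_1\ge1$. Note also that $\kappa$ and $B$ may stay fixed as $\eps\to0$ and $d\to\infty$.

The proof runs the method against an auxiliary oracle from which the locks and guides of all closed stages have been removed. That run is an instance of the game in Lemma~\ref{lem:info}. With good probability the method never reaches a removed term, so it behaves identically on the true function, and at least one key is still missing at the end.

\begin{proof}
\emph{Step 1: the parameters.} By Lemmas~\ref{lem:basic}(a) and~\ref{lem:plant}, there is a universal $\rho_0\ge2$ such that both $F$ and $F+W$ are sums of a Lipschitz convex function and a function with $\rho_0$-Lipschitz gradient. The theorem is invariant under rescaling the variable and the function values. We may thus assume that $\rho=\rho_0$ and $\eps=\tau/4$.

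We choose $c_1$ small, then $c_2$ small, then $C_0$ large, and finally $c_0$ small. Set
\[
K=\lfloor c_1\Delta\rfloor,\qquad M=\Big\lfloor c_2\min\Big\{L^2,\frac d{\log d}\Big\}\Big\rfloor,\qquad n=\Big\lfloor\frac d2\Big\rfloor,\qquad D=\Big\lfloor\frac d{8K}\Big\rfloor.
\]
By \eqref{eq:regime}, we have $K,M\ge1$, and the ratio $d/((K+M)\log d)$ exceeds any prescribed universal constant. Write $x=(q,z)$, where $z$ consists of the remaining $d-1-n-KD\ge D$ coordinates.

For \ref{F1}, let $R=\nu=0$ and $W=0$. For \ref{F2}, let $\nu=c_1\min\{L_1,\rho_0\}\le1$, take $W$ from Lemma~\ref{lem:plant}, and let $R=0$ if $L\le2L_2$ and $R=c_1B$ otherwise. In both cases, put $f=F+W$.

\emph{Step 2: for regular data, $f$ belongs to the class.} The function $f$ is $\rho_0$-weakly convex and is minimized at $(q^*,0)$. We have $W(0)=0$ and $\nabla W(0)=0$. Since $R\le c_1\Delta/\eps$, Lemma~\ref{lem:basic}(b) gives $f(0)-f^*\le254K+R\le\Delta$.

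Next we apply Lemma~\ref{lem:basic}(c), together with $\|\nabla W(x)\|\le C\nu\|x\|$. We have $C\sqrt K\le L_2/2$ by \eqref{eq:regime}. The terms involving $\nu$ vanish for \ref{F1} and total at most $L_1\|x\|/2$ for \ref{F2}. If $R=0$, then $L\le2L_2$, so $C\sqrt M\le L_2/2$. If $R>0$, then $L\le2\min\{L_1,\rho_0\}B$, so
\[
\sqrt M/R\le2\sqrt{c_2}\,\min\{L_1,\rho_0\}/c_1.
\]
In that case $R\ge40000\sqrt M$ and $C\sqrt M/R\le L_1/2$. The required bound on the subgradients follows in all cases.

For \ref{F2}, Lemma~\ref{lem:plant}(b) gives the error bound with constant $5/\nu\le\kappa$. Every critical point has norm at most $\|q^*\|+3S\le C(R+\sqrt K)$. This is at most $B$, because $R\le c_1B$ and $K\le c_1\rho_0B^2$.

We specify the oracle as follows. It takes the first maximal branch of $F$ in a fixed order, sums the least-norm subgradients of its terms, and adds $\nabla W$. By the sum and maximum rules, the result lies in $\partial f(x)$.

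\emph{Step 3: an auxiliary run.} Draw the vectors $a_{kj}$ from $\gamma_{\R^n}$ and the vectors $u_0,\dots,u_K$ uniformly from their unit spheres, all independently. We may assume that the method makes exactly $T$ queries. The auxiliary oracle replies by the rule above, with two changes: $\ell_k$ and $\omega_k$ are replaced by the constant $1$ for every closed stage $k$, and $W$ is replaced by $\frac\nu2\|z\|^2$. This is defined whether or not the data are regular.

Fix the seed and $u_0,\dots,u_K$. At a query $(x,U)$, the branch containing the affine term $(k,j)$ of a closed stage has value $\beta_{kj}-\sqrt M\ip{a_{kj}}y$, where $\beta_{kj}$ is determined by the history. Its subgradient is a known vector minus $\sqrt Ma_{kj}$ in the $y$-coordinates. Every other branch has a known value and subgradient, and the first maximal one among them serves as the index $0$. Let $V$ be the restriction of $U^\top$ to the $y$-coordinates. Then one round of the game determines the reply \eqref{eq:oracle}. We open stages by the rule of Lemma~\ref{lem:info}.

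Call a query point, or the output, \emph{blind} if $\ip{u_0}z\le\|z\|/\sqrt2$ and, for every stage $k$ that is closed when the point is chosen,
\[
\|y-w_k\|>1/8\qquad\text{and}\qquad\ip{u_k}{\xi_k}\le\|\xi_k\|/\sqrt2.
\]
The last inequality implies $\delta_k\ge1/\sqrt2$. Near a blind point we therefore have $\ell_k=\omega_k=1$ for all closed $k$. For regular data we also have $W=\frac\nu2\|z\|^2$ there. By induction, if the data are regular and all queries of the auxiliary run are blind, then the true run and the auxiliary run coincide.

\emph{Step 4: the probability estimates.} The auxiliary run never uses $u_0$, and it does not use $u_k$ before stage $k$ is opened. Hence Lemma~\ref{lem:info}(a) and Fact~\ref{fact:prob}(c) bound the probability that one of its $T+1$ points is not blind by
\begin{equation}\label{eq:p1}
(T+1)\big(Ke^{-n/128}+(K+1)e^{-D/4}\big).
\end{equation}
To check regularity, observe that $\sqrt M\ip{a_{lj}}{w_k}-\mathbf 1_{\{k=l\}}\|a_{lj}\|^2$ is, given $a_{lj}$, a centered Gaussian with variance at most $M\|a_{lj}\|^2/n$. Fact~\ref{fact:prob}(d) with $r=\tau/2$ and the Gaussian tail bound show that \eqref{eq:regular} fails with probability at most
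\begin{equation}\label{eq:p2}
4K^2M\exp\big(-n\tau^2/(32M)\big).
\end{equation}
Since $KM+1\le(L/\eps)^4$ and $\log(L/\eps)\ge1$, the bound \eqref{eq:T} with $c_0$ small implies
\[
T\le\frac{KMn}{32\,(b+1+\log(KM+1))}.
\]
By Lemma~\ref{lem:info}(b), all stages are open at the end with probability at most $1/4$. Also $K,M\le d$ and $T\le d^3$. As $d/((K+M)\log d)$ is large, the sum of \eqref{eq:p1} and \eqref{eq:p2} is at most $1/4$.

Thus, with probability at least $1/2$, the data are regular, all $T+1$ points are blind, and some stage is still closed. By Fubini's theorem, we can fix regular data and $u_0$ for which this event has probability at least $1/2$ over the seed alone. This fixes $f$.

\emph{Step 5: the output is not stationary.} On this event, the true output $x=(q,z)$ is blind and has $\delta_k\ge1/\sqrt2$ for some $k$. So $\|q-q^*\|\ge1/\sqrt2$. Suppose that $\|\nabla f_\lambda(x)\|<\tau$. By \eqref{eq:prox}, the proximal point $(\hat q,\hat z)$ is at distance less than $\tau/4$ from $x$, and $f$ has a subgradient of norm less than $\tau$ there. Near that point $W=\frac\nu2\|z\|^2$, by Lemma~\ref{lem:plant}(a) or because $W=0$. Hence $F$ has a subgradient of norm less than $\tau$ at $\hat q$. Proposition~\ref{prop:slope}(a) gives $\hat q=q^*$, a contradiction. Therefore $\|\nabla f_\lambda(x)\|\ge\tau=4\eps$.
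\end{proof}

We finish by comparing the lower bound with what can be achieved. Split the coordinates into $N$ blocks, each of size at most $2d/N$. Let $\mathcal T$ be the least number of block queries with which some method guarantees $\E\|\nabla f_\lambda(x^{\rm out})\|\le\eps$ for every function in the class and every oracle.

\begin{corollary}[near-optimality of RCS]\label{cor:opt}
Under the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item Suppose that $d/\log d\ge L^2/\eps^2$. For \ref{F2}, suppose also that $L_1\le\rho$ and $\kappa\eps\le B$. Then
\[
c\min\Big\{N,\frac d{\log(L/\eps)}\Big\}\frac{\rho\Delta L^2}{\eps^4}\ \le\ \mathcal T\ \le\ CN\frac{\rho\Delta L^2}{\eps^4},
\]
and RCS with a constant step size attains the upper bound.
\item For \ref{F1} and every $d$ allowed by \eqref{eq:regime},
\[
\frac c{\log d\,\log(L/\eps)}\ \le\ \frac{\mathcal T}{N\,(\rho\Delta/\eps^2)\min\{L^2/\eps^2,\,d\}}\ \le\ C\log(L/\eps).
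\]
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:main} with $b\le2d/N$. The upper bounds follow from known arguments, which we include in Appendix~\ref{app:upper}.
\end{proof}

\section{Conclusion}

In the parameter range of Corollary~\ref{cor:opt}(a), no method that sees only function values and block subgradients can improve the weakly convex guarantee of RCS by more than one logarithm. For blocks of at least logarithmic size, only a constant factor can be gained. This holds for Lipschitz functions and under the global error bound of \cite{ZCZL}. We do not know whether the logarithm is necessary for single coordinates. It enters our proof through the identity of the active branch. Our bounds also leave open the cases $\rho\Delta\gg L_2^2$ and $d\ll\rho\Delta/\eps^2$, and they do not determine the dependence on $L_1$ when $L_1>\rho$.

\appendix
\section{Upper Bounds in Corollary~\ref{cor:opt}}\label{app:upper}

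\subsection{The bound for RCS}

Run RCS from $x^0=0$ with a constant step size $\alpha$. With $\lambda=1/(2\rho)$, the proof of \cite[Lemma 6.1]{ZCZL} shows that
\[
\E\big[f_\lambda(x^{k+1})\mid x^k\big]\le f_\lambda(x^k)+\frac{\rho\alpha^2}N\big(L_1\|x^k\|+L_2\big)^2-\frac\alpha{4N}\|\nabla f_\lambda(x^k)\|^2,
\]
where $L_1=0$ for \ref{F1}. For \ref{F2}, the relation \eqref{eq:prox} and $\lambda\le\kappa$ give $\|x\|\le B+2\kappa\|\nabla f_\lambda(x)\|$. Using $L_1\le\rho$ and $\kappa\eps\le B$, we obtain in both classes
\[
(L_1\|x\|+L_2)^2\le9L^2\big(1+\|\nabla f_\lambda(x)\|^2/\eps^2\big).
\]
Take $\alpha=\eps^2/(144\rho L^2)$ and sum the recursion. This yields
\[
\frac1T\sum_{k<T}\E\|\nabla f_\lambda(x^k)\|^2\le\frac{16N\Delta}{3\alpha T}+\frac{\eps^2}3.
\]
A uniformly chosen iterate therefore meets the target once $T\ge1152N\rho\Delta L^2/\eps^4$. This bound holds in every dimension.

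\subsection{The bound in smaller dimensions}

Let $f$ belong to \ref{F1}. At a point $x$, the function $\phi=f+\rho\|\cdot-x\|^2$ is $\rho$-strongly convex, so
\[
f(x)-\min\phi\ge\|\nabla f_\lambda(x)\|^2/(8\rho).
\]
Its minimizer lies in the ball of radius $L/(2\rho)$ about $x$, on which $\phi$ varies by at most $2L^2/\rho$. After $k$ steps, the center-of-gravity method has error at most $(1-1/e)^{k/d}$ times this variation \cite[Theorem 2.1]{Bub}. Hence $\calO(d\log(L/\eps))$ full subgradients, each costing $N$ block queries, produce a point $x^+$ with $\phi(x^+)\le\min\phi+\eps^2/(16\rho)$.

If $f(x)-\phi(x^+)\le\eps^2/(16\rho)$, then $\|\nabla f_\lambda(x)\|\le\eps$, and we stop. Otherwise we move to $x^+$, which lowers $f$ by more than $\eps^2/(16\rho)$. Starting from the origin, there are at most $16\rho\Delta/\eps^2$ moves. The total is $\calO(Nd\,\rho\Delta\,\eps^{-2}\log(L/\eps))$ block queries.

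\end{document}
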